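# A cubic law of adversarial risk for neural networks that interpolate label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolating label noise forces adversarial risk, but for unrestricted classifiers this can take exponentially many samples. Paleka and Sanyal conjectured that polynomially many suffice for networks with one hidden layer. We determine the optimal polynomial. On every distribution on the cube, every ReLU network with $k$ neurons that interpolates $m$ samples with noise rate $\eta$ has $\ell_\infty$ adversarial risk at least $1-\widetilde O\big((k^3+k^2/\rho^2)/(\eta m)\big)$ at radius $\rho$. The depth and the weights are arbitrary, and the dimension enters only through logarithms. We then show that both terms are necessary, already for one hidden layer, and that the exponent three is attained on the uniform distribution. We also find the threshold for each bound on the weights: polynomially bounded weights lower the exponent from three to two. Finally, we extend the guarantee to all $\ell_p$ norms with $p\ge2$, to non-uniform noise, and to adversarial training.

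## 1 Introduction

A model can fit wrong labels and still predict well (Bartlett et al., 2020). Its robustness is more fragile, because each memorized mistake is an adversarial example for the points around it (Belkin et al., 2018; Sanyal et al., 2021). Paleka and Sanyal (2023) turned this into a law for all distributions: once the number of flipped labels exceeds the covering number of the data by a logarithmic factor, every interpolator has constant adversarial risk.

Covering numbers are typically exponential in the dimension $d$, and Paleka and Sanyal showed that this cost is unavoidable for arbitrary classifiers. They proposed that inductive bias makes neural networks fail much sooner. Their Conjecture 1 asks for constant adversarial risk from $\mathrm{poly}(k,d)/\eta$ samples, for one hidden layer of $k$ neurons and data in the cube. We read it, like their theorem, as a statement about every distribution.

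The choice of polynomial is the substance of the question. These networks have VC dimension $\widetilde O(kd)$ for the ReLU activation (Bartlett et al., 2019). With many more than $kd$ flipped labels and $\eta\le1/2$, the conjecture therefore holds for an empty reason: no interpolator exists. What one wants to know is whether a network loses robustness *while it can still interpolate*.

Existing laws of robustness do not answer this. Bubeck and Sellke (2021) bound the Lipschitz constant of an interpolator from below, assuming isoperimetric data and bounded weights. Shmalo (2026) removes the weight bound for one hidden layer on spherical or Gaussian data, and Wu et al. (2023) give a weaker bound without isoperimetry. A large Lipschitz constant, however, need not affect typical test points. Von Berg et al. (2026) do bound the average Euclidean distance to the decision boundary, for finite classes under isoperimetry. On the uniform cube their radius is of order $\sqrt{p/m}$ for $p\approx kd$ parameters, which implies an $\ell_\infty$ guarantee only when $m\gtrsim kd$. Egosi et al. (2025) and Kim et al. (2025) show that a narrow first layer prevents robust memorization, but of specially constructed datasets.

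We prove that about $k^3$ flipped labels suffice at constant radius, on every distribution and at every depth, and that no smaller power of $k$ does. In high dimension this is far below the $kd$ labels that the network can fit.

**Overview.** Section 2 states the guarantee (Theorem 2). Section 3 shows that it applies to actual interpolators (Proposition 3) and is tight on the uniform cube (Theorem 4). It then gives the threshold for one hidden layer as a function of width, dimension, radius and weight size (Theorem 5). Section 4 treats other norms and noise models. Section 5 discusses which inductive bias is responsible, and what our results leave unexplained. Full proofs are in the appendices.

## 2 Guaranteeing adversarial risk for noisy networks

**Our setting.** Let $\mu$ be a distribution on $[-1,1]^d$ and $f^*$ a Borel ground truth with values $\pm1$. The training set consists of $m$ independent points $x_i\sim\mu$. Each label $y_i$ is $f^*(x_i)$, flipped independently with probability $\eta>0$. The adversarial risk of $f:\mathbb R^d\to\{\pm1\}$ is
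$$\mathcal R_{\mathrm{Adv},\rho}(f,\mu)=\Pr_{x\sim\mu}\big[\exists z\in\mathbb R^d:\ \|z-x\|_\infty\le\rho,\ f(z)\ne f^*(x)\big].$$

A *network with $k$ neurons* computes $k$ values in order. Each is the ReLU of an affine function of the input and the earlier values. The output $g(x)$ is an affine function of the input and all $k$ values. The classifier is $f(x)=1$ if $g(x)>0$, and $f(x)=-1$ otherwise. This allows any depth and any skip connections. A network has *one hidden layer* if
$$g(x)=b_0+\sum_{j=1}^k a_j\big(\langle w_j,x\rangle+b_j\big)_+ .$$

Throughout, $0<\rho\le1/4$, $0<\delta<1$ and
$$\Lambda=\log(mkd/\rho)>1 .$$
The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. Tildes hide powers of $\Lambda$.

For comparison, here is the guarantee for arbitrary classifiers.

**Theorem 1 (Paleka and Sanyal, 2023).** *Suppose that $N$ balls of radius $\rho/2$ cover the support of $\mu$, and $m\ge\frac{8N}{\eta}\log\frac{2N}{\delta}$. With probability at least $1-\delta$, every interpolator $f$ has $\mathcal R_{\mathrm{Adv},\rho}(f,\mu)\ge1/4$.*

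On the full cube, $N$ is about $(2/\rho)^d$. For networks, we replace it by a quantity that does not depend on $\mu$.

**Theorem 2.** *Let*
$$\varepsilon=C\,\frac{(k^3+k^2/\rho^2)\Lambda^2+\log(1/\delta)}{\eta m}.$$
*For every $\mu$ and $f^*$, with probability at least $1-\delta$, every network $f$ with $k$ neurons that interpolates the training set satisfies*
$$\mathcal R_{\mathrm{Adv},\rho}(f,\mu)\ge1-\varepsilon .$$
*On the same event, every such network that fits all but a fraction $\varphi$ of the flipped labels has adversarial risk at least $1-(\sqrt\varphi+\sqrt\varepsilon)^2$.*

There is no assumption on margins, weights or the training algorithm. The risk tends to one, and networks that memorize only part of the noise are also covered.

*Proof sketch.* No flipped point lies in the region where $f$ is robustly correct. This region must be small if such regions can cut a finite sample in only a few ways.

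The network sees $x$ only through $Ax$, for some matrix $A$ with at most $k+1$ rows. The adversary can add to $Ax$ any vector of $\rho K$, where $K=A[-1,1]^d$. So we only need to know $Ax$ up to an error in $(\rho/8)K$. The adversary can cancel such an error *exactly*, however sensitive the rest of the network is.

In a suitable basis, sampling $\widetilde O(k/\rho^2)$ columns of $A$ achieves this accuracy, at a cost of $\widetilde O(k^2/\rho^2)$ bits. The rest of the network and the shape of $K$ involve $\widetilde O(k^2)$ real parameters. Robustness at a point is decided by the signs of $2^{\widetilde O(k)}$ polynomials in them, which costs $\widetilde O(k^3)$ further bits. Appendix A gives the proof.

## 3 The required sample size

In the examples of this section the ground truth is $f^*\equiv-1$, so all vulnerability is caused by the noise.

**Interpolators exist far beyond the threshold.** The slab construction of Baum (1988) gives the following.

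**Proposition 3.** *Let $\mu$ be uniform on the cube, $k\ge3$, and $n_0=d\lfloor k/3\rfloor$. If $\eta m\le n_0/6$, then with probability at least $1-2^{-n_0}$ there are interpolators with one hidden layer of $k$ neurons and arbitrarily small test error.*

**The exponent three is tight.** The cubic term is already necessary on this distribution.

**Theorem 4.** *Let $\mu$ be uniform on the cube. Suppose $k,d\ge C\Lambda^3$ and $\eta m\le\min\{k^3,d\}/(C\Lambda^4)$. With probability at least $1-2e^{-\Lambda}$, some interpolator with one hidden layer of $k$ neurons has $\mathcal R_{\mathrm{Adv},\rho}(f,\mu)\le e^{-\Lambda}$.*

*Proof sketch.* A hidden layer can check a solution of an integer program, using a few neurons per variable and constraint. With $k$ constraints, each having $k$ coefficients of $k$ bits, a program stores a table of $k^3$ bits. We fill the table with short keys that locate the flipped points. The network predicts $+1$ only if the input certifies that its own key is in the table. A linear map supplies the certificates of the flipped points. An adversary may be able to write any certificate it likes, but no valid one exists near a typical point. See Appendix B.

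For the uniform cube with $d\ge k^3$, fixed $\rho$ and $\eta\le 1/2$, we obtain three phases, up to logarithms.

| Flipped labels | Networks with one hidden layer of $k$ neurons |
|---|---|
| $\eta m\ll k^3$ | Some interpolator has vanishing adversarial risk. |
| $k^3\ll\eta m\ll kd$ | Some interpolators have vanishing test error, but all have adversarial risk near one. |
| $\eta m\gg kd$ | None interpolates. |

For example, take $k=d^{1/4}$ and constant $\eta$. Then $m=d^{0.8}$ samples put us in the middle phase, although the network has $d^{1.25}$ parameters.

**The threshold for all parameters.** The construction above uses exponentially large weights. To measure their effect, fix $B\in[1,\infty]$. A *$B$-interpolator* is a network with one hidden layer of $k$ neurons, with all weights and biases at most $2^B$ in absolute value, and with $y_ig(x_i)\ge1$ for all $i$. For $B=\infty$ we require only interpolation. Define
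$$n_B=\min\Big\{kd,\ \ k^2\min\{B,k\}+\frac{k^2}{\rho^2}\Big\}.$$

**Theorem 5.**

*(a) For every $\mu$ and $f^*$, with probability at least $1-\delta$, every $B$-interpolator satisfies*
$$\mathcal R_{\mathrm{Adv},\rho}(f,\mu)\ge1-C\,\frac{n_B\Lambda^2+\log(1/\delta)}{\eta m}.$$

*(b) Suppose $k,d\ge C\Lambda^3$, $B\ge C\Lambda$ and $\eta m\le n_B/(C\Lambda^4)$. There is a distribution on the cube for which, with probability at least $1-2e^{-\Lambda}$, some $B$-interpolator has adversarial risk at most $e^{-\Lambda}$. This holds even against all perturbations of Euclidean norm at most $\rho\sqrt d$.*

The proof is in Appendix C. At constant radius, the optimal polynomial in the conjecture of Paleka and Sanyal is therefore $\min\{kd,k^3\}$, up to logarithms. For polynomially bounded weights and unit margin, it is $\min\{kd,k^2\}$.

**Remark 1.** Part (a), with $k^2B+k^2/\rho^2$ in place of $n_B$, holds for every fixed 1-Lipschitz activation $\sigma$ with $|\sigma(0)|\le1$. We prove it in this generality.

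## 4 Other norms, other noise, and clean labels

A *zonoid* is a Hausdorff limit of linear images of centered cubes. The unit ball of $\ell_p^d$ is a zonoid for $2\le p\le\infty$ (Bolker, 1969).

**Corollary 6.**

*(a) Theorem 2 holds for attacks in any norm whose unit ball is a zonoid, provided that $\mu$ is supported on that ball.*

*(b) Suppose the label of $x$ is flipped with probability $\eta(x)$, where $\mathbb E_\mu\,\eta(x)=\eta$. Then Theorem 2 holds with the risk measured under $d\nu=\eta(x)\,d\mu/\eta$.*

*(c) Suppose the labels are clean. With probability at least $1-\delta$, every network with $k$ neurons that is correct on the whole $\rho$-ball around each training point satisfies*
$$\mathcal R_{\mathrm{Adv},\rho/2}(f,\mu)\le C\,\frac{(k^3+k^2/\rho^2)\Lambda^2+\log(1/\delta)}{m}.$$

The proof is in Appendix D. Part (b) says that a network becomes vulnerable wherever the noise lives. This agrees with the observation of Paleka and Sanyal that the location of the noise matters.

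Part (c) is a generalization bound for adversarial training with a gap between the training and test radii, as in the tolerant model of Ashtiani et al. (2023). Their general bound grows polynomially with the dimension, and the network bounds of Awasthi et al. (2020) and Wei and Ma (2020) depend on weight norms. Ours has neither dependence.

## 5 Narrowness as an inductive bias

Paleka and Sanyal illustrated harmful inductive bias with an artificial class of T-shaped decision regions, which spread an error far from the point that caused it. Theorem 2 shows that ordinary narrow networks do this on every distribution. A memorized error extends along the whole kernel of the input weights, a form of the excessive invariance studied by Jacobsen et al. (2019). The learner may choose this kernel after seeing the data. But this choice and all the other weights together can keep only $\widetilde O(k^3+k^2/\rho^2)$ random errors away from typical test points.

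**What about wide networks?** Our results do not account for experiments with wide networks. Theorem 5(b) shows that no statement about all distributions and all interpolators could. Once $k\ge\sqrt d$, or $k\ge\rho^2d$ for polynomial weights, some distribution allows robust interpolation almost up to the capacity $kd$. An explanation in that range must use the data or the optimizer. Our adversarial examples may also leave the cube, as the definition of risk permits, and we give no algorithm for finding them.

The simplest open case is the uniform distribution with $k>d^{1/3}$. At constant $\ell_\infty$ radius, our results place the threshold for one hidden layer between $d$ and $\min\{k^3,kd\}$.

## A Proof of Theorem 2

Besides standard concentration inequalities, we use two published results.

- **Talagrand (1990).** For every zonoid $K\subset\mathbb R^r$ and every integer $N\ge Cr\log(2r)$, there is a matrix $Z\in\mathbb R^{r\times N}$ with $K\subseteq Z[-1,1]^N\subseteq\frac54K$. This is the dual form of his embedding theorem for subspaces of $L_1$.
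- **Warren (1968); Goldberg and Jerrum (1995).** Any $M$ polynomials of degree at most $\Delta\ge1$ in $P$ real variables take at most $(C\Delta M)^P$ sign vectors in $\{-,0,+\}^M$.

Call a labeled point $(x,y)$ *$\gamma$-robust* for $f$ if $f=y$ on the closed $\ell_\infty$ ball of radius $\gamma$ around $x$. Events that quantify over networks are universally measurable, and we work in completed probability spaces.

We begin with a change of basis.

**Lemma 7 (Lewis, 1978).** *Every subspace of $\mathbb R^d$ of dimension $r\ge1$ is the row space of a matrix $A\in\mathbb R^{r\times d}$ with columns $\lambda_je_j$, where $\lambda_j\ge0$, the $e_j$ are Euclidean unit vectors, and*
$$\sum_{j=1}^d\lambda_je_je_j^\top=I_r .$$

*Proof.* Take any $r\times d$ matrix with this row space, with columns $a_j$. Maximize $|\det M|$ over the compact set $\sum_j\|Ma_j\|_2\le r$, and write $Ma_j=\lambda_je_j$. The constraint is tight. Thus $T=I$ maximizes $\log|\det T|-r\log\sum_j\lambda_j\|Te_j\|_2$. The gradient there is $I_r-\sum_j\lambda_je_je_j^\top$, and it vanishes. ∎

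For such a matrix put $K=A[-1,1]^d$. Taking traces gives $\sum_j\lambda_j=r$. Every $v\in\mathbb R^r$ equals $\sum_j\lambda_je_j\langle e_j,v\rangle$, so
$$\max_j|\langle e_j,v\rangle|\le\gamma\quad\Longrightarrow\quad v\in\gamma K. \tag{1}$$

The next lemma uses Maurey's sampling method. Bourgain et al. (1989) combined sampling with a change of density to approximate zonoids, and Bartlett et al. (2017) used it for networks of bounded norm. Here the error is measured in the norm of $K$, so no bound on the weights is needed. Write $\Lambda_n=\log(nkd/\rho)$.

**Lemma 8.** *Fix $x_1,\dots,x_n\in[-1,1]^d$ and $1\le r\le k+1$. There is a set $\mathcal U_r$ of tuples $(u_1,\dots,u_n)$ of vectors in $\mathbb R^r$, with $\|u_i\|_2\le r$ and*
$$\log|\mathcal U_r|\le Ck^2\rho^{-2}\Lambda_n^2,$$
*such that for every $A$ as in Lemma 7, some tuple satisfies $u_i-Ax_i\in\frac\rho8K$ for all $i$.*

*Proof.* Let $t=\lceil Cr\rho^{-2}\log(4nd)\rceil$. Fix a $\rho/(16r)$-net of the unit sphere of $\mathbb R^r$ with at most $(48r/\rho)^r$ points. Let $\mathcal U_r$ consist of the tuples
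$$u_i=\frac rt\sum_{s=1}^t x_{i,j_s}\,\tilde e_s ,$$
where $j_1,\dots,j_t\in[d]$ and $\tilde e_1,\dots,\tilde e_t$ belong to the net. There are at most $\big(d(48r/\rho)^r\big)^t$ choices, which gives the size bound.

Given $A$, draw $J_1,\dots,J_t$ independently with $\Pr[J_s=j]=\lambda_j/r$. Put $\bar u_i=\frac rt\sum_sx_{i,J_s}e_{J_s}$, which has mean $Ax_i$. For a fixed unit vector $e$, the variable $r\,x_{i,J_s}\langle e_{J_s},e\rangle$ is bounded by $r$. Its second moment is at most
$$r\sum_j\lambda_j\langle e_j,e\rangle^2=r .$$
Bernstein's inequality gives
$$\Pr\big[|\langle e,\bar u_i-Ax_i\rangle|>\rho/16\big]\le2\exp\big(-t\rho^2/(C'r)\big)$$
for an absolute constant $C'$. Take a union bound over $i\in[n]$ and $e\in\{e_1,\dots,e_d\}$. Some outcome makes all these errors at most $\rho/16$.

Replacing each $e_{J_s}$ by a nearest net point moves each $\bar u_i$ by at most $\rho/16$ in Euclidean norm. Now apply (1). ∎

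**Lemma 9.** *Fix labeled points $(x_i,y_i)\in[-1,1]^d\times\{\pm1\}$, $i\in[n]$. There is a family $\mathcal H$ of subsets of $[n]$ with*
$$\log|\mathcal H|\le C(k^3+k^2/\rho^2)\Lambda_n^2$$
*such that, for every network $f$ with $k$ neurons, some $H\in\mathcal H$ satisfies*
$$\{i:(x_i,y_i)\text{ is }\rho\text{-robust}\}\subseteq H\subseteq\{i:(x_i,y_i)\text{ is }\tfrac\rho2\text{-robust}\}.$$

*Proof.* The input weight vectors of the neurons and of the output lie in a subspace of dimension $r$, with $1\le r\le k+1$. Take $A$ from Lemma 7. Then $g(x)=G(Ax)$, where $G$ is the output of a network with $k$ neurons on $\mathbb R^r$.

Take $(u_i)$ from Lemma 8. Take $Z$ from Talagrand's theorem for $K$, with $N=\lceil Ck\log(2k)\rceil\ge k+1$. Since $K$ is convex and symmetric, $\frac12+\frac18=\frac58$ and $\frac18+\frac54\cdot\frac58<1$, we have
$$Ax_i+\tfrac\rho2K\ \subseteq\ u_i+\tfrac{5\rho}8Z[-1,1]^N\ \subseteq\ Ax_i+\rho K. \tag{2}$$
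The first and last sets are the images under $A$ of the balls of radius $\rho/2$ and $\rho$ around $x_i$. Let $H$ be the set of $i$ for which $G$ predicts $y_i$ throughout the middle set. It satisfies both required inclusions.

It remains to count the possible sets $H$. Fix $r$ and $(u_i)\in\mathcal U_r$. Let $\theta$ collect the parameters of $G$ and the entries of $Z$. It has $P\le CkN$ coordinates, which we now allow to be arbitrary reals.

Consider the function $v\mapsto G(u_i+\frac{5\rho}8Zv)$ on $[-1,1]^N$, and fix an activation pattern $\pi\in\{0,1\}^k$. Replace the $j$th ReLU by multiplication by $\pi_j$. Every preactivation, and the output, becomes an affine function of $v$. Its coefficients are polynomials in $\theta$ of degree at most $k+2$.

Require the $j$th preactivation to be nonnegative if $\pi_j=1$ and nonpositive if $\pi_j=0$. Together with $v\in[-1,1]^N$, this defines a compact polytope by $2N+k$ inequalities. By induction over the neurons, the replacement does not change the network on this polytope. As $\pi$ varies, the polytopes cover $[-1,1]^N$.

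An affine function attains its maximum and minimum at vertices. Hence $i\notin H$ exactly when some vertex of one of these polytopes receives the wrong prediction.

A vertex is the unique solution $v_I$ of a set $I$ of $N$ tight constraints whose linear parts have determinant $D_I\ne0$. For any affine function $\ell$, the Schur complement formula gives
$$\ell(v_I)=D_{I,\ell}/D_I .$$
Here $D_{I,\ell}$ is the $(N+1)\times(N+1)$ determinant of the coefficients of the constraints in $I$ and of $\ell$. Let $\ell$ range over the constraints and the output. The signs of these determinants decide which $v_I$ exist, which are feasible, and what is predicted at them. Taken over all $i$, $\pi$ and $I$, they determine $H$.

There are at most $n\,2^k2^{2N+k}(2N+k+2)\le n2^{CN}$ determinants. Each has degree at most $(N+1)(k+2)$ in $\theta$. By Warren's bound, the logarithm of the number of sets $H$ is at most
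$$CkN(N+\log n)\le Ck^3\Lambda_n^2 .$$
Summing over $r$ and $\mathcal U_r$ completes the proof. ∎

The last ingredient is the symmetrization argument of Vapnik and Chervonenkis, applied to nested pairs of sets.

**Lemma 10.** *Let $(E_f,F_f)$ be a family of pairs of events in a space with distribution $\nu$. Suppose that for any points $\xi_1,\dots,\xi_{2n}$ there is a family of at most $e^h$ subsets of $[2n]$ containing, for each $f$, a set $H$ with*
$$\{i:\xi_i\in E_f\}\subseteq H\subseteq\{i:\xi_i\in F_f\}.$$
*Let $\nu_n$ be the empirical measure of $n$ independent samples. With probability at least $1-\delta$, for all $f$,*
$$\sqrt{\nu(E_f)}\le\sqrt{\nu_n(F_f)}+\sqrt{2/n}+s,\qquad s=\sqrt{2\big(h+\log(2/\delta)\big)/n}.$$

*Proof.* Let $\nu_n'$ come from an independent second sample. For fixed $f$, Chebyshev's inequality gives $|\nu'_n(E_f)-\nu(E_f)|\le\sqrt{2\nu(E_f)/n}$ with probability at least $1/2$. In that case $\sqrt{\nu'_n(E_f)}\ge\sqrt{\nu(E_f)}-\sqrt{2/n}$. So the failure probability is at most
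$$2\Pr\Big[\exists f:\ \sqrt{\nu_n'(E_f)}-\sqrt{\nu_n(F_f)}>s\Big].$$

Fix the $2n$ points and their family of sets. Independently for each $i$, exchange the $i$th points of the two samples with probability $1/2$. On the displayed event, some $H$ occupies fractions $a$ and $a'$ of the first and second samples with $\sqrt{a'}-\sqrt a>s$. This implies $a'-a>s\sqrt{a+a'}$.

For fixed $H$, the exchanges preserve $a+a'$, and $n(a'-a)$ is a sum of at most $n(a+a')$ independent signs. By Hoeffding's inequality, the probability is at most $e^{-ns^2/2}$. A union bound over $H$ finishes the proof. ∎

*Proof of Theorem 2.* We may assume $\varepsilon<1$. Then the number $n$ of flipped labels is at least $\eta m/2$, except with probability $e^{-\eta m/8}\le\delta/2$. Condition on the set of flipped indices. The corresponding inputs are independent samples from $\mu$.

Let $E_f$ and $F_f$ be the sets of $x$ for which $(x,f^*(x))$ is $\rho$-robust and $\rho/2$-robust, respectively. By Lemma 9, we can apply Lemma 10 with $h=C(k^3+k^2/\rho^2)\Lambda^2$ and confidence parameter $\delta/2$.

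A point whose flipped label is fitted lies outside $F_f$. So the empirical measure of $F_f$ is at most $\varphi$, and
$$\sqrt{1-\mathcal R_{\mathrm{Adv},\rho}(f,\mu)}=\sqrt{\mu(E_f)}\le\sqrt\varphi+\sqrt\varepsilon .\qquad∎$$

## B Proofs of Proposition 3 and Theorem 4

We use the tent function
$$\tau(a)=(1-2|a|)_+=(2a+1)_+-2(2a)_++(2a-1)_+ .$$
We also use the Chernoff bound $\Pr[X\ge R]\le2^{-R}$, valid for binomial $X$ and $R\ge6\,\mathbb EX$. If no label is flipped, $g\equiv-1$ serves in every construction, so we ignore this case.

*Proof of Proposition 3.* With the stated probability there are at most $n_0$ flipped points. Split them into at most $\lfloor k/3\rfloor$ groups of size at most $d$. Pass a hyperplane $\{\ell_j=0\}$ through each group, without looking at the other samples. Almost surely no other sample lies on these hyperplanes. The network $g=2\sum_j\tau(M\ell_j)-1$ interpolates for large $M$, and its test error tends to zero as $M\to\infty$. ∎

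For the remaining constructions, fix a small absolute constant $c>0$. The constants $C$ in Theorems 4 and 5(b) are chosen after $c$. Set
$$t=\lceil24\Lambda\rceil,\qquad L=\lfloor ck/\Lambda^2\rfloor,\qquad q=Lt .$$
The hypothesis $k,d\ge C\Lambda^3$ gives
$$L\ge3\Lambda,\qquad d\ge2t,\qquad 12ck/\Lambda\le q\le25ck/\Lambda .$$

A *key* is a string in $\{0,1\}^t$. A *list* is a sequence $s=(s^1,\dots,s^L)$ of keys, so it has $q$ bits. Write $\operatorname{val}(a)=\sum_j2^{j-1}a_j$, also for real vectors $a$.

A *program* is a system of linear inequalities with integer coefficients and constants. Its variables $w$ include a key $\kappa$, which appears in no inequality, and a list $s$. A *solution* is a 0/1 vector that satisfies the inequalities. It is *matching* if its key occurs in its list. The *size* of the program is the number of variables plus the number of inequalities. An equation counts as two inequalities.

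**Lemma 11.** *Take a program of size $v$ whose coefficients and constants are at most $Q$ in absolute value, where $Q\ge2^t$. Let $x\mapsto w(x)$ be affine. There is a network $g$ with one hidden layer of at most $6v+3L$ neurons such that:*

1. *If $w(x)$ is a matching solution, then $g(x)\ge1$.*
2. *If $g(x)>-1$, then some matching solution $w^\circ$ has $\|w(x)-w^\circ\|_1<1/(4Q)$.*

*If the coefficients and constants of $w(\cdot)$ are at most 1 in absolute value, the weights and biases of $g$ are at most $CQv$ in absolute value.*

*Proof.* Let $\Psi(w)$ be $\sum_j\operatorname{dist}(w_j,\{0,1\})$ plus the sum of the violations of all inequalities. Each violation is one ReLU. Each distance takes six, because
$$\operatorname{dist}(a,\{0,1\})=|a|+|a-1|-|a-\tfrac12|-\tfrac12 .$$
Define
$$g(x)=2\sum_{l=1}^L\tau\big(\operatorname{val}(\kappa(x))-\operatorname{val}(s^l(x))\big)-1-8QL\,\Psi(w(x)). \tag{3}$$
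Item 1 and the bounds on neurons and weights follow directly.

If $g(x)>-1$, then $\Psi(w(x))<1/(4Q)$ and some tent is positive. Round $w(x)$ to the nearest 0/1 vector $w^\circ$. This moves it by less than $1/(4Q)$ in $\ell_1$. So each inequality and each tent argument changes by less than $1/4$.

At $w^\circ$, every violation is an integer smaller than $1/2$, hence zero. The argument of the positive tent becomes an integer of absolute value below $3/4$, hence zero. So $w^\circ$ is a matching solution. ∎

Storing data in the digits of large weights is a familiar idea for deep networks (Bartlett et al., 2019; Vardi et al., 2022). There, depth is used to extract the digits. Here one layer is enough, because the input supplies the digits and the network only checks them.

**Lemma 12.** *Let $1\le\beta\le q$ be an integer. For every nonempty collection of at most $\beta q$ lists, there is a program of size $O(q)$, with coefficients and constants at most $2^\beta$ in absolute value, whose solutions have exactly these lists.*

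*Proof.* Index the lists as $s_{a,j}$ with $a\in[\beta]$ and $j\in[q]$, repeating lists if necessary. Split the $q$ bit positions into $\lceil q/\beta\rceil$ chunks of length at most $\beta$. Let $\operatorname{val}_h$ denote the value of chunk $h$.

Introduce variables $p\in\{0,1\}^\beta$ and $p'\in\{0,1\}^q$, each required to sum to 1. For all $a$ and $h$, impose
$$\Big|\operatorname{val}_h(s)-\sum_{j=1}^q\operatorname{val}_h(s_{a,j})\,p'_j\Big|\le2^\beta(1-p_a).$$
These are $2\beta\lceil q/\beta\rceil\le4q$ inequalities. They hold automatically when $p_a=0$. For the unique pair with $p_a=p'_j=1$, they say that $s=s_{a,j}$. ∎

*Proof of Theorem 4.* The quantity $q^2L$ is at least a constant times $k^3/\Lambda^4$. Hence, except with probability $e^{-\Lambda}$, there are at most $\min\{d,q^2L\}$ flipped points. Almost surely they are then linearly independent.

Give a flipped point $x$ the key $(\mathbf 1[x_j\ge0])_{j\le t}$. Distribute these keys among at most $q^2$ lists, filling empty slots by repetition. Apply Lemma 12 with $\beta=q$. By linear independence, some linear map $w(\cdot)$ sends each flipped point to a matching solution with that point's key.

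Use the network (3) with $Q=2^q$, after adding to $\Psi$ the terms
$$\sum_{j=1}^t\Big[\big(x_j-\kappa_j(x)\big)_++\big(\kappa_j(x)-1-x_j\big)_+\Big].$$
The network has $O(q)$ neurons, which is at most $k$ for small $c$. The new terms vanish at the flipped points, so $g\ge1$ there.

Suppose $\|x'-x\|_\infty\le\rho$ and $g(x')>-1$. As in Lemma 11, the total penalty at $x'$ is below $1/(4Q)\le1/8$, and $\kappa(x')$ rounds to the key $\kappa^\circ$ of a flipped point. The new terms and the rounding errors are both part of this penalty. So $x'_j$ is within $1/8$ of the interval $[\kappa_j^\circ-1,\kappa_j^\circ]$ for each $j\le t$, and $x_j$ is within $3/8$ of it.

The set of such $x$ has measure at most
$$m(11/16)^t\le me^{-t/8}\le e^{-2\Lambda}.$$
This bounds the adversarial risk. The network depends only on the flipped samples. So all other samples avoid this set, and are fitted, except with probability $me^{-2\Lambda}\le e^{-\Lambda}$. ∎

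## C Proof of Theorem 5

### Part (a)

The number $n_B$ is the smallest of $k^3+k^2/\rho^2$, $kd$ and $k^2B+k^2/\rho^2$. It suffices to prove the bound for each. The first is Theorem 2.

For the second, networks with one hidden layer have VC dimension $O(kd\log(2kd))$ (Bartlett et al., 2019). By Sauer's lemma, Lemma 10 applies with $E_f=F_f=\{f=f^*\}$ and $h=Ckd\Lambda^2$. Conclude as in the proof of Theorem 2.

For the third, let $B<\infty$, and allow any activation $\sigma$ as in Remark 1. Fix at most $2m$ points $x_i$ in the cube. For a network with input weight matrix $W$, choose $A$, $(u_i)$ and $Z$ as in Lemma 9.

Let $R$ be the matrix with rows $e_j^\top$. Then $AR=I$, so $W=MA$ with $M=WR$. The entries of $M$ are at most $d2^B$ in absolute value. Those of $Z$ are at most $5r/4$, since $K$ lies in the Euclidean ball of radius $r$. Therefore $\theta=(M,a,b,Z)$ lies in $[-T,T]^P$, where $T=4kd\,2^B$ and $P\le Ck^2\Lambda$. On this box,
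$$G_\theta(u,v)=b_0+\sum_ja_j\,\sigma\Big(\big\langle M_j,\ u+\tfrac{5\rho}8Zv\big\rangle+b_j\Big)$$
is $T^C$-Lipschitz in $\theta$ for the sup norm, uniformly over $\|u\|_2\le r$ and $v\in[-1,1]^N$. So a fixed grid of $T^{CP}$ points contains a $\theta'$ with $|G_\theta-G_{\theta'}|\le1/4$ on this domain. Put
$$H=\{i:\ f^*(x_i)\,G_{\theta'}(u_i,v)>-\tfrac12\ \text{ for all }v\in[-1,1]^N\}.$$

By (2), $H$ contains every $i$ for which $(x_i,f^*(x_i))$ is $\rho$-robust. Also by (2), every $i\in H$ has $f^*(x_i)g(x_i)>-1$. Counting tuples and grid points, the logarithm of the number of possible sets $H$ is at most
$$Ck^2\rho^{-2}\Lambda^2+CP\log T\le C(k^2B+k^2/\rho^2)\Lambda^2 .$$

Apply Lemma 10 to the flipped samples, with $E_f$ the $\rho$-robust set and $F_f=\{f^*g>-1\}$. For a $B$-interpolator, no flipped sample lies in $F_f$. This gives the third bound. ∎

### Part (b)

We keep $t$, $L$ and $q$ from Appendix B. Let $d'$ be the largest power of two that is at most $d/2$. Set
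$$\beta=\min\{q,\lfloor B/2\rfloor\},\qquad D=\min\Big\{d',\ \max\big\{\beta q,\lfloor cq/\rho^2\rfloor\big\}\Big\}.$$
The bounds on $L$ and $q$ show that $DL$ is at least a constant times $n_B/\Lambda^4$. So the hypothesis gives $\eta m\le DL/6$.

**The distribution.** Let $h_1,\dots,h_D\in\{\pm1\}^{d'}$ be distinct rows of a Hadamard matrix. Draw a key $\kappa$ and a *bucket* $b\in[D]$, uniformly and independently. The point $x$ has $h_b$ as its first $d'$ coordinates. These are followed by $t$ blocks of length $\lfloor d/(2t)\rfloor$, with block $j$ constantly equal to $2\kappa_j-1$. The remaining coordinates are zero.

Define affine functions on $\mathbb R^d$ by
$$z_b(x)=\frac{\langle h_b,(x_1,\dots,x_{d'})\rangle}{d'},\qquad\kappa_j(x)=\frac{1+\text{the mean of block }j}{2}.$$
On the support they return the indicator vector of the bucket, and the key. We have $d'\ge d/4$, and the blocks have length at least $d/(4t)$. So $\|x'-x\|_2\le\rho\sqrt d$ implies
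$$\|z(x')-z(x)\|_2\le2\rho,\qquad\|\kappa(x')-\kappa(x)\|_2\le\rho\sqrt t. \tag{4}$$

**The sample.** Each bucket receives at most $L$ flipped samples, except with total probability $D2^{-L}\le e^{-\Lambda}$.

Call a point of the support *unsafe* if its key is within Hamming distance $t/4$ of the key of a flipped sample. By Hoeffding's inequality, the unsafe points have measure at most $me^{-t/8}\le e^{-2\Lambda}$. So no unflipped sample is unsafe, except with probability $e^{-\Lambda}$. Assume both good events.

Let $s_b$ list the keys of the flipped samples in bucket $b$, padded with the key of any flipped sample. Below we choose a program and, for each $b$, a solution $w_b$ with list $s_b$. The key variables are read by $\kappa(x)$. All other variables are read by
$$w(x)=\tfrac12\mathbf 1+\sum_{b=1}^Dz_b(x)\big(w_b-\tfrac12\mathbf 1\big). \tag{5}$$
All coefficients are at most 1 in absolute value, and every flipped sample is sent to a matching solution. We will ensure the following property.

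> **(S)** Let $x$ be in the support and $\|x'-x\|_2\le\rho\sqrt d$. Every solution $w^\circ$ with $\|w^\circ-w(x')\|_\infty<1/2$ has its list among $s_1,\dots,s_D$.

**Case 1: $D\le\beta q$.** Use Lemma 12. Then (S) holds for every solution.

**Case 2: $D>\beta q$.** Now $q<D\le cq/\rho^2$. We store the lists in the map (5) and protect them with an error-correcting code.

Fix $\Gamma\in\{0,1\}^{10q\times q}$ such that $\Gamma s\bmod2$ has at least $q$ nonzero entries for every nonzero $s\in\{0,1\}^q$. A random matrix fails with probability at most $2^qe^{-3.2q}<1$, by Hoeffding's inequality. The program has additional variables $\xi,\xi'\in\{0,1\}^{10q}$ and requires
$$\Gamma s+\xi+\xi'\equiv0\pmod2 .$$
To express each congruence linearly, set its left side equal to twice an integer written with $O(\log q)$ new binary digits. The size is $O(q\log q)$, and the coefficients are at most $2^t$.

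Choose $\xi_1,\dots,\xi_D$ independently and uniformly, and set $\xi_b'=\xi_b+\Gamma s_b\bmod2$. This determines the solutions $w_b$. Consider the two $10q\times D$ matrices with columns $\xi_b-\frac12\mathbf 1$ and $\xi'_b-\frac12\mathbf 1$. Each has independent uniform entries $\pm\frac12$. Since $D>q$, each has operator norm at most $C_0\sqrt D$ with probability at least $2/3$, for an absolute constant $C_0$ (Vershynin, 2018, Theorem 4.4.5). Fix an outcome in which both do.

Let $x$, $x'$ and $w^\circ$ be as in (S), with $x$ in bucket $b$. By (4) and (5),
$$\|\xi(x')-\xi_b\|_2^2\le4C_0^2\rho^2D .$$
Each position where $\xi^\circ$ differs from $\xi_b$ contributes at least $1/4$ to the left side. The same holds for $\xi'$. So $\Gamma s^\circ$ and $\Gamma s_b$ differ modulo 2 in at most
$$32C_0^2\rho^2D\le32C_0^2\,cq<q$$
positions, for small $c$. Hence $s^\circ=s_b$, which proves (S).

**The network.** Apply Lemma 11 with $Q=2^{\max\{\beta,t\}}$. In both cases the number of neurons is $O(q\Lambda)$, which is at most $k$ for small $c$. The weights and biases are at most $CQk\le2^B$, because $\beta\le B/2$ and $B\ge C\Lambda$. Every flipped sample has $g\ge1$.

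Suppose that $x$ is in the support, $\|x'-x\|_2\le\rho\sqrt d$ and $g(x')>-1$. By Lemma 11 and (S), $\kappa(x')$ rounds to the key of a flipped sample. By (4), this key differs from $\kappa(x)$ in at most $4\rho^2t\le t/4$ positions. So $x$ is unsafe.

Thus $g\le-1$ on the whole ball around every other point of the support, including all unflipped samples. The network is a $B$-interpolator with adversarial risk at most $e^{-2\Lambda}$. ∎

## D Proof of Corollary 6

(a) Let $\mathcal B$ be the unit ball. Talagrand's theorem gives $Z\in\mathbb R^{d\times N}$ with $N=O(d\log(2d))$ and $\mathcal B\subseteq Z[-1,1]^N\subseteq\frac54\mathcal B$. Lift each $x\in\mathcal B$ to its preimage of least Euclidean norm in $[-1,1]^N$. This map is measurable. The classifier $v\mapsto f(Zv)$ is a network with $k$ neurons that makes the same predictions on the lifted data. An $\ell_\infty$ perturbation of $v$ of size $4\rho/5$ moves $Zv$ by at most $\rho$ in the given norm. Apply Theorem 2 in dimension $N$ at radius $4\rho/5$.

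(b) The number of flipped labels is still binomial with mean $\eta m$. Given their indices, the flipped points are independent samples from $\nu$. The proof of Theorem 2 applies with $\nu$ in place of $\mu$.

(c) Let $E_f$ be the set of $x$ for which $(x,f^*(x))$ is not $\rho/2$-robust, and let $F_f$ be the set for which it is not $\rho$-robust. The complements of the sets in Lemma 9 satisfy the hypothesis of Lemma 10. Apply that lemma to all $m$ samples. By assumption, none of them lies in $F_f$. ∎
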